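\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ok}{^{\otimes k}}

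\title{Characterizing the Distinguishability of Product Distributions\\ through Exponential Tilting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a small circuit tell two distributions $X_0,X_1$ apart from $k$ independent samples? Marcussen, Putterman, and Vadhan (CCC 2025) showed that the answer is essentially the total variation distance between $\tX_0\ok$ and $\tX_1\ok$, for two distributions $\tX_0,\tX_1$ that are indistinguishable from $X_0,X_1$ and do not depend on $k$. With a second construction, they showed that one can even take $\tX_1=X_1$. Their proof uses multicalibration, and a later simplification by Dwork and Tankala uses calibrated multiaccuracy.

We give a short, self-contained proof of the whole theorem from one construction. Using multiplicative weights, we obtain $\tX_0$ by reweighting a distribution close to $X_1$ by $(1+\eps)^{h(x)}$, where $h$ is an efficiently computable \emph{integer}. The likelihood-ratio test on $k$ samples then just compares $h(x_1)+\dots+h(x_k)$ with a constant. The proof also lowers the circuit-size overhead in the case $\tX_1=X_1$ to $O(\eps^{-2}\log(2/\eps))$ per sample, from $O(\eps^{-12})$ in the original work and $O(\eps^{-4})$ in that of Dwork and Tankala.
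\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe $k$ independent samples from a source that is either $X_0$ or $X_1$, and must name the source. If computation is free, we should compare the two likelihoods of what we saw, which gives advantage $\tv(X_0\ok,X_1\ok)$. The growth of this quantity with $k$ is governed by the Hellinger distance $d_H$:
\begin{equation}\label{eq:hellinger}
1-e^{-k\,d_H^2(X_0,X_1)}\;\le\;\tv(X_0\ok,X_1\ok)\;\le\;\sqrt{2k}\;d_H(X_0,X_1).
\end{equation}

A small circuit may be unable to evaluate the likelihoods. If one sample gives circuits advantage at most $\delta$, then $k$ samples give at most $k\delta$ by the hybrid argument \cite{GM84}. Halevi and Rabin \cite{HR08} and Geier \cite{Gei22} sharpened this to roughly $1-(1-\delta)^k$, with some loss in circuit size. These bounds depend on $\delta$ alone, and for a given pair they can be far from the truth.

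Marcussen, Putterman, and Vadhan \cite{MPV25} found a characterization that is tight for every pair. They replace $X_0,X_1$ by indistinguishable variables whose \emph{statistical} behavior under repetition matches the \emph{computational} behavior of $X_0,X_1$. Information-theoretic facts such as \eqref{eq:hellinger} then carry over to circuits. The purpose of this paper is to give a simpler proof of their theorem.

\subsection{Main Results}

We prove the theorem in the following form. The standard definitions are recalled in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Let $X_0,X_1$ be random variables over $\cX$, let $s\in\N$, and let $\eps\in(0,1)$. There is a random variable $\tX_0$ for which the following hold simultaneously for all $k\ge1$.
\begin{enumerate}
\item $X_0$ and $\tX_0$ are $\eps$-indistinguishable by circuits of size $s$.
\item $X_0\ok$ and $X_1\ok$ are $\bigl(\tv(\tX_0\ok,X_1\ok)+k\eps\bigr)$-indistinguishable by circuits of size $s$.
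\item $X_0\ok$ and $X_1\ok$ are $\bigl(\tv(\tX_0\ok,X_1\ok)-2k\eps\bigr)$-distinguishable by circuits of size
\[
s'=O\!\left(\frac{sk\log(2/\eps)}{\eps^2}\right)+\poly(k/\eps).
\]
\end{enumerate}
\end{theorem}

Setting $\tX_1=X_1$ gives all four parts of \cite[Theorem 1.1]{MPV25}. The first three parts of that theorem are the items above with two intermediate variables $\tX_0,\tX_1$, errors $\pm2k\eps$, and $s'=O(sk/\eps^6)+\poly(k/\eps)$. The fourth requires $\tX_1=X_1$ and allows $s'=O(sk/\eps^{12})+\poly(k/\eps)$. (For $\eps\ge1$ all of these statements are trivial.) Dwork and Tankala \cite[Theorem 1.17]{DT26} reduced the exponents $6$ and $12$ to $2$ and $4$.

\begin{remark}
If $X_1$ may also be replaced, the same method removes the logarithm and so matches the two-variable bound of \cite{DT26} (Section~\ref{sec:two}). It also handles products of different distributions and arbitrary families of tests (Section~\ref{sec:general}).
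\end{remark}

\subsection{Technical Overview}

Item (2) follows from Item (1) by a hybrid argument, so the task is to find the circuit in Item (3). We fix the form of this circuit in advance: it will add up an integer score $h(x_j)$ over the samples and compare the total with a constant. Such a circuit is an optimal test whenever the likelihood ratio of a single sample is exponential in $h$. We therefore look for $\tX_0$ only among distributions of that kind.

The circuit must also behave on $X_0\ok$ as it does on $\tX_0\ok$. When all samples but one are fixed, it becomes a member of the family of \emph{thresholds}
\[
\cT_h=\bigl\{\,x\mapsto\one[h(x)\ge t]\;:\;t\in\Z\,\bigr\}.
\]
By a second hybrid argument, it is enough that $\tX_0$ fools these thresholds. The next theorem provides both properties.

\begin{theorem}\label{thm:tilt}
Let $X_0,X_1,s,\eps$ be as in Theorem~\ref{thm:main}. Define the mixture $\cD$ and the integer $m$ by
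\[
\cD=\frac{\eps}{2}\,X_0+\Bigl(1-\frac{\eps}{2}\Bigr)X_1,
\qquad
m=\left\lceil\frac{2\ln(2/\eps)}{\eps^2}\right\rceil .
\]
There are a function $h:\cX\to\{0,\dots,m\}$ and a random variable $\tX_0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\tX_0(x)=\cD(x)\,(1+\eps)^{h(x)}/Z$ for all $x\in\cX$, where $Z$ is the normalizing constant.
\item $X_0$ and $\tX_0$ are $\eps$-indistinguishable by circuits of size $s$ and by $\cT_h$.
\item $h$ is computed, in binary, by a circuit of size $O(m(s+\log m))$.
\end{enumerate}
\end{theorem}

To prove it, we start from $h=0$ and keep adding to $h$ a test that violates (b), or its complement. Because $\cD$ contains an $\eps/2$ fraction of $X_0$, this stops within $m$ steps.

\paragraph{Comparison with earlier proofs.}
The proof in \cite{MPV25} applies the Multicalibration Theorem \cite{HKRR18} and establishes indistinguishability on each part of the resulting partition, with light parts treated separately. It implements the likelihood-ratio test by rounding probabilities, storing them in look-up tables, and multiplying them. The case $\tX_1=X_1$ needs a second construction and analysis. Dwork and Tankala \cite[Section 5.1]{DT26} gave the simplest earlier proof that we know. They show that a calibrated and multiaccurate predictor suffices for essentially the same construction.

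Closest to our argument is the work of Steinberger and Zhang \cite{SZ26} on a geometric version of the problem. Specializing a method of \cite{DT26}, their Lemma~6 corrects a score against both small circuits and the score's own thresholds. We use the same family of tests. Their score approximates a posterior probability through clipped additive updates. Turning it into intermediate variables incurs a normalization error \cite[Appendix A]{SZ26}, and their test for products again rounds, looks up, and multiplies probabilities \cite[Lemma 8]{SZ26}.

Our contribution is to make the integer score the \emph{log-likelihood ratio itself}, up to scaling and a shift. This removes three pieces of work.
\begin{itemize}
\item The iteration acts directly on the distribution $\tX_0$, and its stopping condition is the desired indistinguishability. There is no predictor or partition to convert into distributions.
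\item The optimal test is computed exactly, for every $k$, by addition. There are no rounded distributions, tables, or products, and no numerical errors to bound.
\item The case $\tX_1=X_1$ is the one we prove directly, so one construction gives the entire theorem.
\end{itemize}

The tools themselves are known. The update rule and its relative-entropy analysis are those of multiplicative weights \cite{LW94,FS99}. They have been used to build distributions that fool a class of tests in private data analysis \cite{HR10} and in dense model and min-max theorems \cite{Zha11,VZ13}; see also the boosting proof of the regularity lemma in \cite{TTV09}. Tests that depend on the current hypothesis appear in outcome indistinguishability \cite{DKRRY21} and in \cite{HV25,DT26}. Bounding a density ratio by passing to an unbalanced mixture is a standard device, which we believe also underlies the one-variable bound of \cite{DT26}. The plan of running the intermediate variables' likelihood-ratio test on the true samples is due to \cite{MPV25}. We prove everything that we use.

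\subsection{Organization of the paper}

Section~\ref{sec:prelim} records two standard facts. Section~\ref{sec:tilt} proves Theorem~\ref{thm:tilt}, and Section~\ref{sec:main} deduces Theorem~\ref{thm:main}. Sections~\ref{sec:two} and~\ref{sec:general} contain extensions and are not needed for the main theorem.

\section{Preliminaries}\label{sec:prelim}

The domain $\cX$ is a subset of $\zo^n$; none of our bounds depends on $n$. We identify a random variable $X$ with its distribution, write $X(x)=\Pr[X=x]$, and set $\tv(X,Y)=\frac12\sum_x|X(x)-Y(x)|$. Circuits are nonuniform and Boolean, with fan-in two and free constants. A circuit of size $s$ has at most $s$ gates.

\begin{definition}
Let $\cG$ be a family of functions $\cX\to[0,1]$. We call $X$ and $Y$ \emph{$\delta$-indistinguishable} by $\cG$ if $|\E f(X)-\E f(Y)|\le\delta$ for all $f\in\cG$, and \emph{$\delta$-distinguishable} by $\cG$ if $|\E f(X)-\E f(Y)|\ge\delta$ for some $f\in\cG$. As in \cite{MPV25}, $\cG\ok$ denotes the functions on $\cX^k$ that become members of $\cG$ whenever all arguments but one are fixed.
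\end{definition}

\begin{claim}[Likelihood-ratio test]\label{clm:tv}
Every $f:\cX\to[0,1]$ satisfies $|\E f(X)-\E f(Y)|\le\tv(X,Y)$. If $f(x)=1$ whenever $X(x)>Y(x)$ and $f(x)=0$ whenever $X(x)<Y(x)$, then $\E f(X)-\E f(Y)=\tv(X,Y)$.
\end{claim}

\begin{proof}
We have $\E f(X)-\E f(Y)=\sum_xf(x)(X(x)-Y(x))$. The positive differences $X(x)-Y(x)$ sum to $\tv(X,Y)$, and the negative ones sum to $-\tv(X,Y)$.
\end{proof}

\begin{claim}[Hybrid argument]\label{clm:hybrid}
If $X^j$ and $Y^j$ are $\delta$-indistinguishable by $\cG$ for $j=1,\dots,k$, then $\bigotimes_jX^j$ and $\bigotimes_jY^j$ are $k\delta$-indistinguishable by $\cG\ok$. In particular, $\tv(X\ok,Y\ok)\le k\,\tv(X,Y)$.
\end{claim}

\begin{proof}
Let $f\in\cG\ok$, and replace $X^j$ by $Y^j$ one coordinate at a time. Conditioned on the other coordinates, $f$ is a member of $\cG$ applied to the $j$th coordinate. So each replacement changes the expectation of $f$ by at most $\delta$. For the last statement, let $\cG$ contain all Boolean functions and use Claim~\ref{clm:tv}.
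\end{proof}

\section{Applying Multiplicative Weights to Prove Theorem~\ref{thm:tilt}}\label{sec:tilt}

\begin{definition}
Fix $\eps\in(0,1)$ and a distribution $\cD$ on $\cX$. For $h:\cX\to\Z$ and a random variable $X$, define the \emph{tilt} $\cD_h$ and the \emph{potential} $\Phi_X(h)$ by
\begin{gather*}
Z(h)=\sum_x\cD(x)(1+\eps)^{h(x)},\qquad
\cD_h(x)=\frac{\cD(x)(1+\eps)^{h(x)}}{Z(h)},\\
\Phi_X(h)=\ln(1+\eps)\cdot\E h(X)-\ln Z(h).
\end{gather*}
\end{definition}

Note that $\Phi_X(0)=0$. The potential is bounded, and any test that tells $X$ from $\cD_h$ can be used to raise it.

\begin{lemma}\label{lem:potential}
For every $h:\cX\to\Z$:
\begin{enumerate}[label=(\roman*)]
\item If $\delta>0$ and $\cD(x)\ge\delta X(x)$ for all $x$, then $\Phi_X(h)\le\ln(1/\delta)$.
\item If $f:\cX\to\zo$ and $\E f(X)-\E f(\cD_h)>\eps$, then $\Phi_X(h+f)>\Phi_X(h)+\eps^2/2$.
\end{enumerate}
\end{lemma}

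\begin{proof}
(i) By Jensen's inequality, $Z(h)\ge\delta\,\E\bigl[(1+\eps)^{h(X)}\bigr]\ge\delta\,(1+\eps)^{\E h(X)}$. Take logarithms.

(ii) Let $p=\E f(X)$ and $q=\E f(\cD_h)$. Since $f$ is Boolean, $(1+\eps)^{f}=1+\eps f$, and so $Z(h+f)=Z(h)(1+\eps q)$. Using $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$, and $0\le p\le1$,
\[
\Phi_X(h+f)-\Phi_X(h)=p\ln(1+\eps)-\ln(1+\eps q)\ge\eps(p-q)-\frac{\eps^2}{2}>\frac{\eps^2}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
Let $\cF$ be the family of Boolean functions on $\cX$ with circuits of size $s$. Start with $h=0$, and repeat the following step for as long as $X_0$ and $\cD_h$ are not $\eps$-indistinguishable by $\cF\cup\cT_h$:
\begin{quote}
Choose $f$ such that $f$ or $1-f$ lies in $\cF\cup\cT_h$ and $\E f(X_0)-\E f(\cD_h)>\eps$.\\
Replace $h$ by $h+f$.
\end{quote}
By Lemma~\ref{lem:potential} with $\delta=\eps/2$, the potential $\Phi_{X_0}(h)$ starts at $0$, gains more than $\eps^2/2$ in each step, and never exceeds $\ln(2/\eps)$. Hence the process stops after at most $m$ steps, and $h$ takes values in $\{0,\dots,m\}$. Let $\tX_0=\cD_h$ for the final $h$. Part (a) holds by definition, and Part (b) is the stopping condition.

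For Part (c), a circuit replays the steps on input $x$, keeping the current value of $h(x)$ in a counter of $O(\log m)$ bits. In each step it obtains the bit $f(x)$, up to negation, either from a circuit of size $s$ or by comparing the counter with a constant. It then adds this bit to the counter. Each step takes at most $s+O(\log m)$ gates.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Take $\cD,m,h,Z$, and $\tX_0$ from Theorem~\ref{thm:tilt}. None of them depends on $k$.

\subsection{Indistinguishability: Proof of Items (1) and (2)}\label{sec:indist}

Item (1) is contained in Part (b). Fixing inputs of a circuit does not increase its size, so by Claim~\ref{clm:hybrid} a circuit of size $s$ has advantage at most $k\eps$ between $X_0\ok$ and $\tX_0\ok$. By Claim~\ref{clm:tv}, it has advantage at most $\tv(\tX_0\ok,X_1\ok)$ between $\tX_0\ok$ and $X_1\ok$. Adding the two bounds gives Item (2).

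\subsection{A Small Distinguishing Circuit: Proof of Item (3)}\label{sec:dist}

Define
\[
C(x_1,\dots,x_k)=\one\bigl[h(x_1)+\dots+h(x_k)\ge\theta\bigr],
\qquad\text{where }\theta=\lceil k\log_{1+\eps}Z\rceil .
\]
This takes $k$ copies of the circuit for $h$, followed by $k-1$ additions and one comparison with a constant, all on integers of $O(\log(km))$ bits. By Part (c), the size of $C$ is
\[
O\bigl(km(s+\log m)+k\log(km)\bigr)=O\bigl(sk\log(2/\eps)/\eps^2\bigr)+\poly(k/\eps).
\]

We make three observations. First, Part (a) gives
\[
\tX_0\ok(x_1,\dots,x_k)=\cD\ok(x_1,\dots,x_k)\cdot\frac{(1+\eps)^{h(x_1)+\dots+h(x_k)}}{Z^k}.
\]
The exponent is an integer, so the fraction is at least $1$ exactly when $C$ outputs $1$. By Claim~\ref{clm:tv},
\begin{equation}\label{eq:optimal}
\E C(\tX_0\ok)-\E C(\cD\ok)=\tv(\tX_0\ok,\cD\ok).
\end{equation}
Second, fixing all arguments of $C$ but one leaves a threshold of $h$. By Part (b) and Claim~\ref{clm:hybrid},
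\begin{equation}\label{eq:transfer}
\bigl|\E C(X_0\ok)-\E C(\tX_0\ok)\bigr|\le k\eps.
\end{equation}
Third, $\tv(\cD,X_1)=\frac{\eps}{2}\tv(X_0,X_1)\le\frac{\eps}{2}$. By Claim~\ref{clm:hybrid},
\begin{equation}\label{eq:mixture}
\tv(\cD\ok,X_1\ok)\le k\eps/2.
\end{equation}
Therefore
\begin{align*}
\E C(X_0\ok)-\E C(X_1\ok)
&\ge\E C(\tX_0\ok)-\E C(\cD\ok)-\tfrac32k\eps
&&\text{by \eqref{eq:transfer} and \eqref{eq:mixture}}\\
&=\tv(\tX_0\ok,\cD\ok)-\tfrac32k\eps
&&\text{by \eqref{eq:optimal}}\\
&\ge\tv(\tX_0\ok,X_1\ok)-2k\eps
&&\text{by \eqref{eq:mixture} and the triangle inequality.}
\end{align*}
This proves Item (3) and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Defining Two Intermediate Variables}\label{sec:two}

The logarithm in Theorem~\ref{thm:main} comes from the small weight of $X_0$ in $\cD$. If both variables may be replaced, we can tilt the balanced mixture instead. This recovers the two-variable bound of \cite{DT26}.

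\begin{theorem}\label{thm:two}
Let $X_0,X_1,s,\eps$ be as in Theorem~\ref{thm:main}. There are random variables $\tX_0,\tX_1$ such that the following hold for all $k\ge1$, with $\Delta_k=\tv(\tX_0\ok,\tX_1\ok)$.
\begin{enumerate}
\item For $b\in\zo$, $X_b$ and $\tX_b$ are $\eps$-indistinguishable by circuits of size $s$.
\item $X_0\ok$ and $X_1\ok$ are $(\Delta_k+2k\eps)$-indistinguishable by circuits of size $s$.
\item They are $(\Delta_k-2k\eps)$-distinguishable by circuits of size $O(sk/\eps^2)+\poly(k/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cD=\frac12X_0+\frac12X_1$, and let $\cF$ be as in Section~\ref{sec:tilt}. Maintain two functions $h_0,h_1$, both initially $0$, and write $h=h_0-h_1$. Whenever, for some $b$, the variables $X_b$ and $\cD_{h_b}$ are not $\eps$-indistinguishable by $\cF\cup\cT_h$, add a violating test or its complement to $h_b$ as before. By Lemma~\ref{lem:potential} with $\delta=1/2$, the sum $\Phi_{X_0}(h_0)+\Phi_{X_1}(h_1)$ gains more than $\eps^2/2$ in each step and never exceeds $2\ln2$. So there are fewer than $3/\eps^2$ steps. Replaying them with a signed counter computes $h$ in size $O((s+\log(2/\eps))/\eps^2)$.

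Let $\tX_b=\cD_{h_b}$. Item (1) holds by the stopping condition. Item (2) follows as in Section~\ref{sec:indist}, with one hybrid argument for each $b$. For Item (3), note that
\[
\tX_0(x)=\tX_1(x)\,(1+\eps)^{h(x)}/Z,\qquad\text{where }Z=Z(h_0)/Z(h_1).
\]
Define $C$ from this $h$ and $Z$ as in Section~\ref{sec:dist}. It has the stated size, and $\E C(\tX_0\ok)-\E C(\tX_1\ok)=\Delta_k$ by Claim~\ref{clm:tv}. Since $C\in\cT_h\ok$, Claim~\ref{clm:hybrid} shows that replacing $\tX_b$ by $X_b$ costs at most $k\eps$ for each $b$.
\end{proof}

\section{General Product Distributions}\label{sec:general}

The results of \cite{MPV25} also cover products with different factors and arbitrary families $\cF$ of tests. In this setting the distinguisher may use \emph{oracle gates}, each of which returns the binary expansion of $f(x)$ for some $f\in\cF$. Let $m$ be as in Theorem~\ref{thm:tilt}.

\begin{theorem}\label{thm:general}
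Let $\cF$ be a family of functions $\cX\to[0,1]$, let $\eps\in(0,1)$, and let $(Y_0^j,Y_1^j)$, $j=1,\dots,k$, be pairs of random variables over $\cX$. There are random variables $\tY_0^j$, each depending only on $\cF$, $\eps$, and the $j$th pair, such that the following hold with $\Delta=\tv\bigl(\bigotimes_j\tY_0^j,\bigotimes_jY_1^j\bigr)$.
\begin{enumerate}
\item For each $j$, $Y_0^j$ and $\tY_0^j$ are $\eps$-indistinguishable by $\cF$.
\item $\bigotimes_jY_0^j$ and $\bigotimes_jY_1^j$ are $(\Delta+k\eps)$-indistinguishable by $\cF\ok$.
\item They are $(\Delta-2k\eps)$-distinguishable by a circuit with $O(km)$ oracle gates and $O(km\log m+k\log k)$ other gates.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (2) follows from Item (1) by Claims~\ref{clm:tv} and~\ref{clm:hybrid}, so we prove Items (1) and (3).

Suppose first that the functions in $\cF$ are Boolean. The process of Section~\ref{sec:tilt} works for any such family, with an oracle gate in place of each circuit of size $s$. Running it on the $j$th pair gives $\cD^j,h_j,Z_j$, and a variable $\tY_0^j$ satisfying Item (1). Every coordinate uses the same base $1+\eps$, so
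\[
\prod_j\tY_0^j(x_j)=\prod_j\cD^j(x_j)\cdot\frac{(1+\eps)^{\sum_jh_j(x_j)}}{\prod_jZ_j}.
\]
Let $C$ output $1$ when $\sum_jh_j(x_j)\ge\lceil\sum_j\log_{1+\eps}Z_j\rceil$. This circuit has the stated size and is an optimal test between $\bigotimes_j\tY_0^j$ and $\bigotimes_j\cD^j$. As a function of its $j$th argument alone it lies in $\cT_{h_j}$, so replacing $\tY_0^j$ by $Y_0^j$ changes its expectation by at most $\eps$. Also, $\tv(\cD^j,Y_1^j)\le\eps/2$ for each $j$. Thus \eqref{eq:optimal}--\eqref{eq:mixture} hold for these products, and the computation that follows them gives Item (3).

For a general $\cF$, let $N$ be the power of two with $2/\eps\le N<4/\eps$. Apply the Boolean case, with $\eps/2$ in place of $\eps$, to the tests $\one[f\ge i/N]$ for $f\in\cF$ and $1\le i\le N$. Each test takes one oracle gate and $O(\log N)=O(\log m)$ other gates, so Item (3) holds. For $f\in\cF$, the average $f'=\frac1N\sum_i\one[f\ge i/N]$ satisfies $0\le f-f'\le1/N$. Hence $f$ has advantage at most $\eps/2+1/N\le\eps$ between $Y_0^j$ and $\tY_0^j$, which is Item (1).
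\end{proof}

\section{Conclusion}

The characterization of \cite{MPV25} follows from one run of multiplicative weights and the hybrid argument. The proof also describes the distinguisher. For given $X_0,X_1,s$, and $\eps$, a single integer score works for every number of samples, and only the threshold changes with $k$. We do not know whether the factor $\log(2/\eps)$ can be avoided when $\tX_1=X_1$.

\begin{thebibliography}{DKRRY21}

\bibitem[DKRRY21]{DKRRY21}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona.
Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[DT26]{DT26}
C.~Dwork and P.~Tankala.
Efficient and private property testing via indistinguishability.
arXiv:2511.03653, version of April 2026. Supersedes \emph{Supersimulators}, arXiv:2509.17994.

\bibitem[FS99]{FS99}
Y.~Freund and R.~E. Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior}, 29:79--103, 1999.

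\bibitem[Gei22]{Gei22}
N.~Geier.
A tight computational indistinguishability bound for product distributions. In \emph{TCC}, 2022.

\bibitem[GM84]{GM84}
S.~Goldwasser and S.~Micali.
Probabilistic encryption.
\emph{Journal of Computer and System Sciences}, 28(2):270--299, 1984.

\bibitem[HKRR18]{HKRR18}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HR08]{HR08}
S.~Halevi and T.~Rabin.
Degradation and amplification of computational hardness. In \emph{TCC}, 2008.

\bibitem[HR10]{HR10}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[HV25]{HV25}
L.~Hu and S.~Vadhan.
Generalized and unified equivalences between hardness and pseudoentropy.
arXiv:2507.05972, 2025.

\bibitem[LW94]{LW94}
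N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem[MPV25]{MPV25}
C.~Marcussen, A.~Putterman, and S.~Vadhan.
Characterizing the distinguishability of product distributions through multicalibration.
In \emph{CCC}, pages 19:1--19:19, 2025. Bounds are quoted from the corrected full version, arXiv:2412.03562.

\bibitem[SZ26]{SZ26}
J.~Steinberger and Z.~Zhang.
Products of distinguisher hulls. arXiv:2611.26169, 2026.

\bibitem[TTV09]{TTV09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[VZ13]{VZ13}
S.~Vadhan and C.~J. Zheng.
A uniform min-max theorem with applications in cryptography. In \emph{CRYPTO}, 2013.

\bibitem[Zha11]{Zha11}
J.~Zhang.
On the query complexity for showing dense model. ECCC Report TR11-038, 2011.

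\end{thebibliography}

\end{document}
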